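# A Sharp Complexity Threshold for Assessing Network Resilience Against Structured Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far one can relax the condition under which the algorithms of Liu, Martínez and Cortés compute the structured pseudospectral abscissa and structured stability radius of an $n$-node network. Perturbations are real, measured in the Frobenius norm, and subject to sparsity and saturation constraints. As in that work, we assume that a worst-case perturbation yields a simple rightmost eigenvalue and is not fully saturated. We replace their convergence ratio by a dimension-free ratio $\rho$ and show that the complexity of both problems changes at $\rho=1$. For each fixed $\rho_0<1$, instances with $\rho\le\rho_0$ can be solved globally, without an initial guess, in time polynomial in the input length and the number of digits required. For the radius under saturation constraints, the input must include a lower bound on the margin from saturation. On instances with $\rho\le1$, both problems are NP-hard, even without saturation constraints. With such constraints, it is NP-hard on these instances to approximate the radius within a factor $2^{n^c}$, for any fixed $c$. The value $\rho=1$ is also the sharp bound for guaranteed local convergence of the original iteration.

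## I. Introduction

An operator who evaluates the resilience of a dynamic network needs to know the most damaging attack available to an adversary. A locally optimal attack does not provide this information, since the network may be destabilized at a much lower cost in some other way. Yet the scalable methods for sparse, energy-bounded attacks come with local guarantees only.

In particular, Liu, Martínez and Cortés [1] prove that their iteration converges to a worst-case attack under two conditions: a certain ratio, evaluated at that attack, is smaller than one, and the initial guess is close enough. They leave global convergence and larger attack energies for future work. This paper shows that one number limits progress in both directions. After removing unnecessary factors from the ratio, we find that below one the initial guess can be dispensed with, while at one the problem is already intractable.

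### Literature review

The iteration of [1] descends from that of Guglielmi and Overton [2], whose local analysis introduced a ratio involving the second smallest singular value and the eigenvalue condition number. Local methods for structured perturbations are developed in [3]–[6]; see [7] for a recent account of matrix nearness problems.

The closest global results concern rank deficiency, which in our setting amounts to prescribing the eigenvalue. The works [8], [9] use the convex envelope of the squared Frobenius norm on matrices of bounded rank. Grussler, Rantzer and Giselsson [9, Proposition 3] prove that this relaxation is exact under convex constraints when a dual solution has a singular value gap. Our relaxation extends theirs, and the idea that such a gap gives exactness is theirs. Cifuentes [10] proves exactness of a lifted semidefinite relaxation when the data are sufficiently close to a nondegenerate rank-deficient matrix. In stability problems the critical eigenvalue is unknown. Handling this requires both a different exactness condition and a way of locating the eigenvalue.

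On the negative side, nonsingularity and stability of interval matrices are NP-hard to verify [11], [12], and one of our reductions borrows from these works the encoding of sign vectors by entrywise bounds. Zhang, Xia and Zhan [13] prove hardness of several problems with affine structure and leave open the Frobenius-norm stability radius. These results do not address instances that satisfy a quantitative convergence condition.

### Statement of contributions

We work under the simplicity and non-saturation assumptions of [1]. Our first contribution is an eigenvalue estimate that holds for perturbations of any size, provided the perturbed eigenvalue stays close to the original one. It gives a local convergence ratio $\rho$ that is smaller than the ratio of [1] by a factor of at least $\sqrt n$ whenever the latter is below one.

Our second contribution is a pair of global algorithms for instances with $\rho\le\rho_0<1$. They apply to nonnormal matrices and complex eigenvalues, and run in time polynomial in the input length and $1/(1-\rho_0)$. The algorithm for the radius needs a lower bound on the saturation margin if saturation constraints are present.

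Our final contribution is the matching lower bound. Both problems are NP-hard when every worst-case perturbation has $\rho\le1$ and a perfectly conditioned eigenvalue. With saturation constraints, the radius of such instances is hard to approximate within exponential factors. Examples show that at $\rho=1$ the iteration can cycle and the number of worst-case perturbations can be exponential.

## II. Preliminaries

### Notation

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^*Y)$. The closed Frobenius ball of radius $\epsilon$ is $\mathbb B_\epsilon$. The spectrum, second smallest singular value and pseudoinverse of $X$ are $\Lambda(X)$, $\sigma_{n-1}(X)$ and $X^+$. Unit vectors $x,y$ are *RP-compatible* if $y^*x>0$. We identify $\mathbb C$ with $\mathbb R^2$ when describing rectangles.

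### Spectral abscissa and stability radius

Let $\alpha(A)=\max\{\operatorname{Re}\lambda:\lambda\in\Lambda(A)\}$. For a closed convex set $\mathcal H\ni0$, define
$$
\alpha_{\epsilon,\mathcal H}(A)=\max_{\Delta\in\mathcal H\cap\mathbb B_\epsilon}\alpha(A+\Delta),\qquad
r_{\mathcal H}(A)=\inf\{\epsilon\ge0:\alpha_{\epsilon,\mathcal H}(A)\ge0\}.
$$
A maximizer in the first problem is a *worst-case perturbation of energy $\epsilon$*. If $A$ is Hurwitz and $r=r_{\mathcal H}(A)$ is finite, then $\alpha_{r,\mathcal H}(A)=0$ by continuity.

### Matrix perturbation theory

A simple eigenvalue with right and left eigenvectors $x,y$ depends analytically on the matrix, and its derivative in the direction $E$ is $y^*Ex/y^*x$. We also use the following bound.

**Lemma II.1** (Elsner [14]). *Every eigenvalue of $B\in\mathbb C^{n\times n}$ lies within $(\|B\|_2+\|B'\|_2)^{1-1/n}\|B-B'\|_2^{1/n}$ of an eigenvalue of $B'\in\mathbb C^{n\times n}$.*

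### Computational complexity

We use the Turing model, with rational inputs written in binary. The complex roots of a rational polynomial can be approximated to any given number of bits in polynomial time [15], and hence so can $\alpha(A)$. The Routh–Hurwitz criterion decides exactly, in polynomial time, whether a rational matrix is Hurwitz.

**Theorem II.2** ([16]; see [17, Theorem 1.1]). *Suppose we are given a rational semidefinite program, a rational feasible point, and two positive rational radii. Suppose that, within the affine space of the equality constraints, the feasible set lies between the balls of these radii about that point. Then, for rational $\delta>0$, a rational feasible point with value within $\delta$ of the optimum can be found in time polynomial in the length of these data.*

An instance of *positive one-in-three satisfiability* is a list of triples of distinct Boolean variables. Deciding whether some assignment makes exactly one variable true in each triple is NP-complete [18, Problem LO4].

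## III. Problem statement

Consider a network $\dot x=Ax$ with $A\in\mathbb R^{n\times n}$. The adversary can modify the entries in a set $\mathcal E_p$ by choosing a perturbation from
$$
\mathcal H=\{\Delta\in\mathbb R^{n\times n}:\underline\Delta_{ij}\le\Delta_{ij}\le\overline\Delta_{ij}\text{ for all }i,j\}.
$$
Here $-\infty\le\underline\Delta_{ij}\le0\le\overline\Delta_{ij}\le\infty$, and both bounds vanish outside $\mathcal E_p$. There are *no saturation constraints* if all bounds on $\mathcal E_p$ are infinite. The projection $\Pi$ onto $\mathcal H$ clips each entry to its interval.

Given $\Delta_k$, Algorithm 2 of [1] computes RP-compatible right and left eigenvectors $x_k,y_k$ for a rightmost eigenvalue of $A+\Delta_k$, and sets
$$
\Delta_{k+1}=\arg\max_{\Delta\in\mathcal H\cap\mathbb B_\epsilon}\langle\operatorname{Re}(y_kx_k^*),\Delta\rangle. \tag{1}
$$

Let $\Delta_*\in\mathcal H$, and let $\lambda$ be a simple rightmost eigenvalue of $A+\Delta_*$ with RP-compatible eigenvectors $x,y$. We use the abbreviations
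$$
\epsilon=\|\Delta_*\|_F,\quad M=\operatorname{Re}(yx^*),\quad s=y^*x,\quad\sigma=\sigma_{n-1}(A+\Delta_*-\lambda I).
$$
The *margin* of $\Delta_*$ is the maximum over $(i,j)$ of the distance from $(\Delta_*)_{ij}$ to $\{\underline\Delta_{ij},0,\overline\Delta_{ij}\}$. We call $\Delta_*$, together with $\lambda$, a *regular fixed point* if its margin is positive and $\Delta_*=\Pi(\theta M)$ for some $\theta>0$. The number $\theta$ is then unique, and we define the *ratio*
$$
\rho=\frac{\theta}{\sigma}\Big(\frac2{s^2}-1\Big). \tag{2}
$$

A worst-case perturbation of energy $\epsilon$ is *regular* if it is a regular fixed point of norm $\epsilon$. By [1, Theorem IV.1 and Proposition IV.2], this holds under the standing assumptions of that paper, namely a simple rightmost eigenvalue and non-saturation. Our $\theta$ is then their $\theta_{\rm opt}$.

We address the following questions:

1. For which bounds on $\rho$ is (1) guaranteed to converge locally?
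2. For which bounds on $\rho$ can $\alpha_{\epsilon,\mathcal H}(A)$ and $r_{\mathcal H}(A)$ be computed in polynomial time, with no initial guess?
3. Beyond those bounds, can $r_{\mathcal H}(A)$ still be approximated?

## IV. Network stability near a fixed point: the convergence ratio

In this section we derive the inequality behind all our positive results, and use it to answer question 1).

### A. Optimality against randomized attacks

Let $\Delta_*$ be a regular fixed point. Since $\Delta_*$ is the projection of $\theta M$ onto a convex set, every $D\in\mathcal H$ satisfies
$$
2\theta\langle M,D-\Delta_*\rangle\le2\langle\Delta_*,D-\Delta_*\rangle=\|D\|_F^2-\epsilon^2-\|D-\Delta_*\|_F^2. \tag{3}
$$
Taking $D=0$ gives $\epsilon^2\le\theta\langle M,\Delta_*\rangle$. As $\|M\|_F\le1$ and $2/s^2-1\ge1/s^2$, it follows that
$$
\rho\le1\quad\Longrightarrow\quad\epsilon\le\theta\le\theta/s\le s\sigma\le2(\|A\|_2+\epsilon). \tag{4}
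$$

The next result bounds the error of first-order perturbation theory. It restricts the location of the perturbed eigenvalue, but not the size of the perturbation. The proof is in the Appendix.

**Lemma IV.1** (Second-order bound for perturbations of any size). *Let $\Delta_*$ be a regular fixed point, $0<\eta\le1/8$, and $E\in\mathbb C^{n\times n}$. If $z\in\Lambda(A+\Delta_*+E)$ and $|z-\lambda|\le\eta s\sigma$, then*
$$
|s(z-\lambda)-y^*Ex|\le(1+4\eta)\frac{\rho}{2\theta}\|E\|_F^2.
$$

We now give the adversary more freedom. A *randomized attack* is a finite family $(p_k,D_k,z_k)$ of probabilities, complex matrices and eigenvalues $z_k\in\Lambda(A+D_k)$, whose *mean* $\bar D=\sum_kp_kD_k$ belongs to $\mathcal H$. The individual matrices $D_k$ need not belong to $\mathcal H$. The *cost* of the attack is $\sum_kp_k\|D_k\|_F^2$, which is at least $\|\bar D\|_F^2$.

Whenever $\rho_0\in(0,1)$ is given, we set $\eta=(1-\rho_0)/8$. Then $\rho\le\rho_0$ implies $(1+4\eta)\rho\le1-4\eta$.

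**Proposition IV.2** (Randomization does not help below the threshold). *Let $\Delta_*$ be a regular fixed point with $\rho\le\rho_0<1$. A randomized attack of cost $c$, with $|z_k-\lambda|\le\eta s\sigma$ for all $k$, satisfies*
$$
4\eta\|\bar D-\Delta_*\|_F^2\le c-\epsilon^2+2\theta s\Big(\operatorname{Re}\lambda-\sum_kp_k\operatorname{Re}z_k\Big). \tag{5}
$$

*Proof.* Let $V=\sum_kp_k\|D_k-\Delta_*\|_F^2$. Apply Lemma IV.1 to each $E=D_k-\Delta_*$, take real parts and average. Since $\bar D-\Delta_*$ is real,
$$
2\theta s\Big(\sum_kp_k\operatorname{Re}z_k-\operatorname{Re}\lambda\Big)\le2\theta\langle M,\bar D-\Delta_*\rangle+(1-4\eta)V.
$$
By (3), the first term on the right is at most $2\langle\Delta_*,\bar D-\Delta_*\rangle=c-\epsilon^2-V$. The claim follows from $V\ge\|\bar D-\Delta_*\|_F^2$. ∎

### B. Local convergence of the iteration

The next proof follows the usual argument for conditional gradient steps on strongly convex sets, cf. [19], with the constant supplied by Lemma IV.1.

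**Theorem IV.3** (Dimension-free local rate). *Let $\Delta_*$ be a regular fixed point of norm $\epsilon$, and suppose $\lambda$ is the only rightmost eigenvalue up to conjugation. For every $\rho^\dagger>\rho$ and all $\Delta_k$ sufficiently close to $\Delta_*$, the step (1) is well defined and*
$$
\|\Delta_{k+1}-\Delta_*\|_F\le\rho^\dagger\|\Delta_k-\Delta_*\|_F.
$$
*In particular, if $\rho<1$, then (1) converges locally at a linear rate.*

*Proof.* The function $f(\Delta)=s\,\alpha(A+\Delta)$ is real analytic near $\Delta_*$, with $\nabla f(\Delta_*)=M$. Lemma IV.1, with $\eta$ arbitrarily small, shows that its Hessian at $\Delta_*$ has norm at most $\rho/\theta$. Thus $M'=\nabla f(\Delta_k)$, which is a positive multiple of $\operatorname{Re}(y_kx_k^*)$, satisfies
$$
\|M'-M\|_F\le(\rho/\theta+o(1))\|\Delta_k-\Delta_*\|_F.
$$

The quantity $\|\Pi(tM)\|_F$ is jointly continuous in $t$ and $M$. It is strictly increasing in $t$ near $\theta$, because the margin is positive. Hence there is $\theta'=\theta+o(1)$ such that $\Delta'=\Pi(\theta'M')$ has norm $\epsilon$.

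Inequality (3) also holds for $(\Delta',\theta',M')$, and it shows that $\Delta'$ is the unique maximizer in (1). Apply (3) at $\Delta_*$ with $D=\Delta'$ and at $\Delta'$ with $D=\Delta_*$. Dividing by $2\theta$ and $2\theta'$, respectively, and adding gives
$$
\Big(\frac1{2\theta}+\frac1{2\theta'}\Big)\|\Delta'-\Delta_*\|_F^2\le\langle M'-M,\Delta'-\Delta_*\rangle.
$$
Therefore $\|\Delta'-\Delta_*\|_F\le(\rho+o(1))\|\Delta_k-\Delta_*\|_F$. ∎

**Remark IV.4** (Comparison with the literature). Theorem IV.6 of [1] requires
$$
\rho_{\rm LMC}:=\frac{4\sqrt n\,\ell\epsilon}{\sigma_{n-1}(A-\lambda I)s^2}<1.
$$
The constant $\ell$ constructed in the proof of [1, Lemma IV.5] is at least the reciprocal of the norm of $M$ on the unsaturated edges. Hence $\ell\epsilon\ge\theta\ge\epsilon$. If $\rho_{\rm LMC}<1$, then
$$
\sigma\ge\sigma_{n-1}(A-\lambda I)-\epsilon\ge\tfrac34\sigma_{n-1}(A-\lambda I),
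$$
and so $\rho\le2\rho_{\rm LMC}/(3\sqrt n)$. Every instance covered by that theorem therefore has $\rho<1/2$.

## V. Below the threshold: global computation of network resilience

Proposition IV.2 says that randomized attacks give an exact relaxation once the eigenvalue is confined to a small region. We show that this relaxation is a semidefinite program, and that polynomially many regions suffice.

### A. Convex relaxation and location of the eigenvalue

The proofs of the following two results are in the Appendix.

**Lemma V.1** (Cheapest randomized attack on a segment). *Let $A$, $\mathcal H$, $\delta>0$ and a nondegenerate segment $\Gamma\subset\mathbb C$ be given by rational data. In polynomial time one can compute a rational $\bar D\in\mathcal H$ and a rational $c$ such that:*

*(a) $\bar D$ is the mean of a randomized attack of cost at most $c$ with all $z_k\in\Gamma$;*

*(b) $c\le\|D\|_F^2+\delta$ for every $D\in\mathcal H$ such that $A+D$ has an eigenvalue in $\Gamma$.*

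A uniform grid of the required fineness could have exponentially many cells. We avoid this by showing that $\lambda$ lies near a pole or a zero of an entry of the resolvent of $A$. A *grid square* is a set $[jh,(j+1)h)\times[kh,(k+1)h)$, where $j,k$ are integers and $h$ is an integer power of two.

**Lemma V.2** (Location of the eigenvalue). *Given rational $A$, $\eta\in(0,1/8]$ and $0<\epsilon_0\le R$, one can list $O(n^6\eta^{-2}\log(2R/\epsilon_0))$ grid squares, in time polynomial in the input length and $1/\eta$, with the following property. For every regular fixed point with $\rho\le1$ and $\epsilon_0\le s\sigma\le R$, some listed square contains $\lambda$ and has diameter at most $\eta s\sigma$.*

We say that such a square *captures* the fixed point.

### B. Computation of the abscissa and the radius

The next result answers question 2) below the threshold.

**Theorem V.3** (Global computation for $\rho<1$). *There are deterministic algorithms for the following tasks. They take rational $A$, $\mathcal H$ and $\rho_0,\mathrm{tol}\in(0,1)$, together with the additional rational input specified below. They run in time polynomial in the input length and $1/(1-\rho_0)$.*

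*(i) Given $\epsilon>0$, suppose some worst-case perturbation of energy $\epsilon$ is regular with $\rho\le\rho_0$. Find $\Delta\in\mathcal H\cap\mathbb B_\epsilon$ with $\alpha(A+\Delta)\ge\alpha_{\epsilon,\mathcal H}(A)-\mathrm{tol}$.*

*(ii) Given $\mu\in(0,1]$, suppose $A$ is Hurwitz, $r=r_{\mathcal H}(A)$ is finite, and some worst-case perturbation of energy $r$ is regular with $\rho\le\rho_0$ and margin at least $\mu$. Find $\Delta\in\mathcal H$ such that $A+\Delta$ is not Hurwitz and $\|\Delta\|_F\le(1+\mathrm{tol})r$.*

*Without saturation constraints, (ii) holds with no input $\mu$ and no lower bound assumed on the margin.*

*Proof.* In each part, $\Delta_*$ denotes the perturbation in the hypothesis.

*(i) The algorithm.* Set $R=\lceil2\|A\|_F+2\epsilon\rceil$ and list the squares of Lemma V.2 with $\epsilon_0=\epsilon$. Compute a rational $a_-$ with $\alpha(A)<a_-\le\alpha(A)+\mathrm{tol}/2$. Let $\delta>0$ be a precision fixed below.

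For a listed square $[a_0,a_0+h)\times[b_0,b_0+h)$ and a number $a\in[\max\{a_0,a_-\},a_0+h)$, define
$$
Q_a=[a,a_0+h]\times[b_0,b_0+h].
$$
To *test* $a$, apply Lemma V.1 to the four sides of $Q_a$. The test succeeds if one of the sides returns $c\le\epsilon^2+\delta$.

Discard the square if the interval of values of $a$ is empty or the test fails at its left endpoint. Otherwise, bisect the interval until its length is at most $\delta$. After a success at the midpoint keep the right half, and after a failure keep the left half. Take the mean $\bar D$ from the successful test at the final left endpoint, and record the candidate
$$
\Delta'=\frac{\epsilon^2}{\epsilon^2+\delta}\bar D.
$$
Since $\|\bar D\|_F^2\le\epsilon^2+\delta$, we have $\Delta'\in\mathcal H\cap\mathbb B_\epsilon$ and $\|\Delta'-\bar D\|_F\le\sqrt\delta$.

Record also the candidate $0$. Evaluate the spectral abscissa for every candidate to within $\mathrm{tol}/4$, and return the best one.

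*Correctness.* It suffices to find a candidate whose abscissa is at least $\operatorname{Re}\lambda-\mathrm{tol}/2$. If $\operatorname{Re}\lambda<a_-$, the zero matrix is one. Otherwise, consider a square that captures $\Delta_*$, which exists by (4).

In this square every test with $a\le\operatorname{Re}\lambda$ succeeds. Indeed, $Q_a$ contains $\lambda$ and no eigenvalue of $A$. By continuity of eigenvalues, some $A+t\Delta_*$ with $t\in(0,1]$ has an eigenvalue on the boundary of $Q_a$, and Lemma V.1(b) applies.

The right endpoint in the bisection therefore stays above $\operatorname{Re}\lambda$, and the final left endpoint is at least $\operatorname{Re}\lambda-\delta$. Lemma V.1(a) and (5) give
$$
4\eta\|\bar D-\Delta_*\|_F^2\le(1+2R)\delta.
$$
We can thus choose $\delta$ of polynomial length so that $\|\Delta'-\Delta_*\|_F\le R^{1-n}(\mathrm{tol}/2)^n$. By Lemma II.1, $A+\Delta'$ then has an eigenvalue within $\mathrm{tol}/2$ of $\lambda$.

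*(ii) An a priori bound.* Here $\epsilon=r$ and $\operatorname{Re}\lambda=0$, so $\langle M,\Delta_*\rangle=-\operatorname{Re}(y^*Ax)\le\|A\|_2$. By (3) and (4),
$$
r^2\le\theta\|A\|_2\le2(\|A\|_2+r)\|A\|_2.
$$
Hence $r\le3\|A\|_2$. With $R=\lceil8\|A\|_F\rceil$, we obtain $\mu\le r\le\theta\le s\sigma\le R$.

*The algorithm.* Set
$$
t=\min\Big\{\frac{\mathrm{tol}}2,\ \frac{\mu^2}{8R^2},\ \Big(\frac{\eta\mu}{2R}\Big)^n\Big\},\qquad\xi=\frac{t\mu^2}{2R},\qquad\delta=\eta\xi^2.
$$
List the squares of Lemma V.2 with $\epsilon_0=\mu$. For each square whose left side lies on the imaginary axis, apply Lemma V.1 to that side and record $\Delta'=\Pi((1+t)\bar D)$. Among the candidates for which $A+\Delta'$ is not Hurwitz, return one of least norm.

*Correctness.* A square that captures $\Delta_*$ has $\lambda$ on its left side. For this side $c\le r^2+\delta$, and (5) gives $\|\bar D-\Delta_*\|_F\le\xi/2$. Put
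$$
E=\Delta'-\Delta_*,\qquad E_0=\Pi((1+t)\Delta_*)-\Delta_*.
$$
Since $\Pi$ is nonexpansive, $\|E-E_0\|_F\le\xi$ and $\|E_0\|_F\le tr$. Thus $\|E\|_F\le2tr$ and $\|\Delta'\|_F\le(1+\mathrm{tol})r$.

It remains to show that $\Delta'$ destabilizes the network. Every nonzero entry of $E_0$ has the sign of the corresponding entry of $M$. At an entry attaining the margin, $\theta|M_{ij}|\ge\mu$ and $|(E_0)_{ij}|\ge t\mu$. Therefore $\theta\langle M,E_0\rangle\ge t\mu^2$.

By Lemma II.1, $A+\Delta'$ has an eigenvalue $z$ with $|z-\lambda|\le2Rt^{1/n}\le\eta s\sigma$. Lemma IV.1 now yields
$$
2\theta s\operatorname{Re}z\ge2\theta\langle M,E\rangle-\|E\|_F^2\ge2t\mu^2-2R\xi-4t^2R^2>0.
$$

Finally, without saturation constraints the margin is at least $r/n$. The solution $P$ of $A^\top P+PA=-I$ is computable in polynomial time, and it certifies stability of $A+\Delta$ whenever $2\|P\|_2\|\Delta\|_2<1$. We may therefore take $\mu=\min\{1,1/(2n\operatorname{Tr}P)\}$. ∎

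**Corollary V.4** (Number of fixed points). *For given $\epsilon>0$ and $\rho_0<1$, the number of matrices of norm $\epsilon$ that are regular fixed points with $\rho\le\rho_0$ is*
$$
O\big(n^6(1-\rho_0)^{-2}\log(2+\|A\|_F/\epsilon)\big).
$$

*Proof.* By (4) and the construction in Lemma V.2, whose counting bound does not require rational data, this many squares capture all of them. Suppose one square captures two of them. Apply (5) at the one with smaller $\operatorname{Re}\lambda$, taking the other as a deterministic attack. The right-hand side is nonpositive, so the two matrices coincide. ∎

## VI. At the threshold: hardness of assessing network resilience

We now show that Theorem V.3 does not extend to $\rho_0=1$ unless P = NP, and answer question 3). We impose stronger hypotheses than before. Call $(A,\mathcal H)$ *admissible at energy $\epsilon$* if every worst-case perturbation $\Delta_*$ of that energy has the following properties:

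- it is regular with $\rho\le1$;
- the matrix $A+\Delta_*$ is normal, so that $s=1$;
- the rightmost eigenvalue is unique up to conjugation.

**Theorem VI.1** (Hardness for $\rho\le1$). *The following problems are NP-hard for Hurwitz matrices $A$ with finite radius $r=r_{\mathcal H}(A)$.*

*(i) For any fixed positive integer $c$, distinguish $r=1$ from $r>2^{n^c}$. This holds for instances that are admissible at energy $r$ and have a worst-case perturbation of that energy with margin at least $1/(16n^2)$.*

*(ii) Distinguish the case $r=1$, $\alpha_{1,\mathcal H}(A)=0$ from the case*
$$
r\ge1+10^{-5}n^{-2},\qquad\alpha_{1,\mathcal H}(A)\le-10^{-5}n^{-2}.
$$
*This holds for instances that have no saturation constraints and are admissible at both energies $1$ and $r$.*

*Proof.* We reduce from positive one-in-three satisfiability with $N$ variables. Each reduction specifies an integer matrix $C$ with $m$ columns, a perturbation set $\mathcal H_1$, a number $\gamma>0$, and a rational $a$ with $K:=\sqrt2a>1$. Writing $A_1=-I-C^\top C$, we will verify two properties:

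- **(Y)** If the formula is satisfiable, then $vv^\top\in\mathcal H_1$ for some real unit vector $v\in\ker C$.
- **(N)** If it is not, then $v^\top(A_1+\Delta_1)v\le-\gamma$ for all real unit vectors $v$ and all $\Delta_1\in\mathcal H_1\cap\mathbb B_K$.

*Step 1: the network.* Let $n=m+2$ and
$$
A=A_1\oplus\begin{pmatrix}-a&2a\\-2a&-a\end{pmatrix},\qquad
\mathcal H=\{\Delta_1\oplus\operatorname{diag}(t_1,t_2):\Delta_1\in\mathcal H_1,\ t_1,t_2\in\mathbb R\}.
$$
At any energy $\epsilon\le K$, the second block has nonreal eigenvalues with real part $-a+(t_1+t_2)/2$. The maximum of this real part is $(\epsilon-K)/\sqrt2$. It is attained only at $t_1=t_2=\epsilon/\sqrt2$, which uses all the energy.

Suppose the formula is satisfiable. The abscissa of the first block is at most $-1+\epsilon$, so (Y) gives $r=1$ and $\alpha_{1,\mathcal H}(A)=0$. For any worst-case perturbation of energy $1$, the first block has a unit eigenvector $v$ with
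$$
0=-1-|Cv|^2+\operatorname{Re}(v^*\Delta_1v).
$$
By the Cauchy–Schwarz inequality, $Cv=0$ and $\Delta_1=vv^*$. Hence $t_1=t_2=0$, and $v$ can be taken real.

The matrix $A_1+\Delta_1=-C^\top C-(I-vv^\top)$ is symmetric. It has the simple eigenvalue $0$, and its other eigenvalues are at most $-1$. The second block is normal and Hurwitz, with eigenvalues of modulus greater than $1$. Thus $s=1$, $\theta=1$ and $\sigma\ge1$. The instance is admissible at energy $1$, provided the margin of $vv^\top$ is positive, which we check below.

Suppose the formula is not satisfiable. By (N), the first block has abscissa at most $-\gamma$ at all energies up to $K$. Hence $r=K$. For any positive $\epsilon\le K$ with $(\epsilon-K)/\sqrt2>-\gamma$, the unique worst-case perturbation is $0\oplus(\epsilon/\sqrt2)I$.

The perturbed matrix is normal and $M=0\oplus\frac12I$, so $\theta=\sqrt2\epsilon\le2a$. The rightmost eigenvalues have imaginary parts $\pm2a$, and all other eigenvalues are real. Thus $\sigma\ge2a$. The instance is admissible at energy $\epsilon$, with margin $\epsilon/\sqrt2$.

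*Step 2: the construction for (i).* Let $m=N+1$, with coordinates $v_0,\dots,v_N$. For each triple $\{i,j,k\}$, let $C$ have a row representing $v_0+v_i+v_j+v_k$. A sign vector annihilates this row precisely when exactly one of $v_i,v_j,v_k$ agrees with $v_0$. Set
$$
\gamma=\frac1{16m},\qquad b=\frac{1+\gamma}m,\qquad\mathcal H_1=[-b,b]^{m\times m},\qquad a=2^{n^c}.
$$

A satisfying assignment gives $v\in\{\pm1/\sqrt m\}^m\cap\ker C$. This proves (Y), and the margin of $vv^\top$ is $1/(16m^2)$. Moreover, every matrix $vv^\top\in\mathcal H_1$ with $|v|=1$ has positive margin. Otherwise its diagonal entries would all be $0$ or $b$, which is impossible because they sum to $1$ and $(m-1)b<1<mb$.

To prove (N), let $g\in\{\pm1/\sqrt m\}^m$ have the signs of $v$. Put $\kappa=g^\top v\in[0,1]$ and $d=|v-g|$. Then $d^2/2=1-\kappa\le1-\kappa^2$, and
$$
v^\top(A_1+\Delta_1)v\le-1-|Cv|^2+(1+\gamma)\kappa^2\le\gamma-d^2/2-|Cv|^2.
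$$
Some row of $C$ has inner product at least $2/\sqrt m$ in absolute value with $g$. Each row has norm $2$, so $|Cv|\ge2/\sqrt m-2d$. If $d\ge1/(2\sqrt m)$, then $d^2/2\ge2\gamma$. Otherwise $|Cv|^2\ge1/m\ge2\gamma$. This proves (N), and Step 1 gives (i).

*Step 3: the construction for (ii).* Let $m=2N+1$, with coordinates $v=(u_0,u_1,u_1',\dots,u_N,u_N')$. The rows of $C$ represent
$$
u_i+u_i'-u_0\quad(1\le i\le N),\qquad u_i+u_j+u_k-u_0\quad(\{i,j,k\}\text{ a triple}).
$$
Let $\mathcal H_1$ consist of all matrices that vanish at the two entries linking $u_i$ and $u_i'$, for each $i\ge1$. Set $\beta=1/(10\sqrt m)$ and $\gamma=\beta^4/2$. Choose a rational $a$ of polynomial length with $1+\gamma/2<K<1+\gamma$.

For a satisfying assignment $\chi\in\{0,1\}^N$, take $u_0=1$, $u_i=\chi_i$, $u_i'=1-\chi_i$, and normalize. This proves (Y). Every nonzero element of $\mathcal H_1$ has positive margin.

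To prove (N), let $q=\sum_{i\ge1}(u_iu_i')^2$. The projection of $vv^\top$ onto $\mathcal H_1$ has norm $\sqrt{1-2q}\le1-q$. Therefore
$$
v^\top(A_1+\Delta_1)v\le-1-|Cv|^2+(1+\gamma)(1-q)\le\gamma-(|Cv|^2+q).
$$
It suffices to show that $|Cv|^2+q\ge\beta^4$. If not, every entry of $Cv$ is smaller than $\beta$ in absolute value, and $\min\{|u_i|,|u_i'|\}<\beta$ for all $i$. Set $\chi_i=0$ if $|u_i|<\beta$ and $\chi_i=1$ otherwise. Then
$$
|u_i-\chi_iu_0|\le2\beta,\qquad|u_i'-(1-\chi_i)u_0|\le2\beta.
$$
A triple violated by $\chi$ gives $|u_0|\le7\beta$. All coordinates of $v$ are then at most $9\beta$ in absolute value, so $1=|v|^2\le81m\beta^2<1$, a contradiction.

Since $(1-K)/\sqrt2>-\gamma$, Step 1 applies at both energies $1$ and $r$. In the unsatisfiable case, $r>1+\gamma/2$ and $\alpha_{1,\mathcal H}(A)=(1-K)/\sqrt2<-\gamma/3$. As $\gamma=1/(20000m^2)$, this gives (ii). ∎

## VII. Examples

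The following examples exhibit the threshold without any complexity assumption.

### A. Two-node network

Let $A=\begin{pmatrix}-d&a\\a&-d\end{pmatrix}$ with $d>a\ge0$. Allow perturbations of the two off-diagonal entries, without saturation constraints, and write $\epsilon=\sqrt2b$. With $p=a+\Delta_{12}$ and $q=a+\Delta_{21}$, the abscissa is
$$
-d+\operatorname{Re}\sqrt{pq}\le-d+\sqrt{(p^2+q^2)/2}\le-d+a+b.
$$
Thus $\Delta_{12}=\Delta_{21}=b$ is a worst-case perturbation. It has $s=1$, $\theta=2b$, $\sigma=2(a+b)$ and $\rho=b/(a+b)$.

For $p,q>0$, the iteration (1) reads
$$
(\Delta_{12},\Delta_{21})\mapsto\frac{\epsilon\,(q,p)}{\sqrt{p^2+q^2}}.
$$
Its linearization at $(b,b)$ multiplies the direction $(1,-1)$ by $-\rho$. The rate in Theorem IV.3 is therefore attained for every $\rho\in(0,1]$.

When $a=0$, we have $\rho=1$, and the iteration exchanges the two entries of any positive pair of norm $\epsilon$. Every such pair other than $(b,b)$ has period two. Local convergence thus fails at $\rho=1$, however small $\epsilon$ is.

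### B. Network with exponentially many worst-case perturbations

Take $(A_1,\mathcal H_1)$ from Step 3 of the proof of Theorem VI.1, with $N\ge1$ variables and no triples. By the argument in Step 1, the worst-case perturbations of energy $1$ are the matrices $vv^\top$ with $|v|=1$, $u_i+u_i'=u_0$ and $u_iu_i'=0$ for all $i$.

There are exactly $2^N$ of them, on $2N+1$ nodes. Since $\dim\ker C\ge2$, each has $\sigma=1$ and $\rho=1$. Hence no polynomial bound as in Corollary V.4 holds at the threshold.

### C. Nonnormal network

Let $L\ge1$, $\omega=L+1/L$, $b>0$, and
$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
A+\Delta_*=\begin{pmatrix}\omega J&LI\\L^{-1}I&\omega J\end{pmatrix},\qquad
\Delta_*=\begin{pmatrix}0&0\\bI&0\end{pmatrix}.
$$
Allow arbitrary perturbations of the lower left block. Subtracting a multiple of the identity makes $A$ Hurwitz without affecting the iteration or $\rho$.

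Diagonalizing $J$ shows that $\Delta_*$ is a regular fixed point with
$$
\lambda=1+i\omega,\quad s=\frac{2L}{1+L^2},\quad\sigma=\omega,\quad\theta=\frac{2b(1+L^2)}{L^2},\quad\rho=bL(1+L^{-4}).
$$
For small $\varphi$, the perturbation block $be^{\varphi J}$ gives the rightmost eigenvalue $i\omega+\sqrt{1+bL(e^{i\varphi}-1)}$. The iteration maps this block to $be^{\varphi'J}$, where
$$
\varphi'=\tfrac12\arg\big(1+bL(e^{i\varphi}-1)\big).
$$
The derivative at $\varphi=0$ is $bL/2\ge\rho/4$. Thus, for every $s\in(0,1]$, the rate in Theorem IV.3 is optimal up to a factor of four.

## VIII. Conclusions

We have shown that, under the regularity assumptions of [1], the local convergence ratio also governs global complexity. For any fixed bound on $\rho$ below one, the structured pseudospectral abscissa is computable in polynomial time, and so is the structured stability radius, given a margin bound when saturation constraints are present. With the bound equal to one, both problems are NP-hard, and with saturation constraints the radius is hard to approximate within exponential factors.

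Our algorithms are not designed for practical speed, and they do not verify the hypothesis on $\rho$. We have not determined whether the dependence on $y^*x$ in (2) is optimal for tractability when $y^*x<1$. It also remains open how well the radius can be approximated at $\rho=1$ without saturation constraints.

## Appendix

*Proof of Lemma IV.1.* Let $B=A+\Delta_*$ and $\zeta=z-\lambda$, and let $v$ be a unit eigenvector of $B+E$ for $z$. Then
$$
(E-\zeta I)v=(\lambda I-B)v,\qquad y^*(E-\zeta I)v=0.
$$
Write $x=av+bv'$, where $v'\perp v$ is a unit vector and $b\ge0$. It follows that
$$
y^*Ex-s\zeta=b\,y^*(E-\zeta I)v'. \tag{6}
$$
Define $p=|y^*Ev|$, $q=|(I-yy^*)Ev|$ and $u=|y^*Ev'|$. Since $v,v'$ are orthonormal,
$$
p^2+q^2+u^2\le\|E\|_F^2.
$$

Let $\phi=\arccos s$, $\psi=\arccos|y^*v|$ and $\tau=\tan\phi$. Note that $p=|\zeta|\cos\psi$ and $1+2\tau^2=2/s^2-1$. The triangle inequality for angles between complex lines gives $\psi-\phi\le\arcsin b$. Hence $\sin(\psi-\phi)\le b$, that is, $\sin\psi\le\tau\cos\psi+b/s$. Using $|\zeta|\le\eta s\sigma$, we get
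$$
|\zeta|\sin\psi\le\tau p+\eta\sigma b. \tag{7}
$$

The component of $v$ orthogonal to $x$ has length $b$, and $x$ spans the kernel of $\lambda I-B$. Therefore
$$
\sigma b\le|(\lambda I-B)v|=|(I-yy^*)(E-\zeta I)v|\le q+|\zeta|\sin\psi.
$$
Put $f=q+\tau p$ and $g=u+\tau p$. Together with (7), the last inequality gives $\sigma b\le f/(1-\eta)$. Since $|y^*v'|\le\sin\psi$, equations (6) and (7) give
$$
|y^*Ex-s\zeta|\le b(g+\eta\sigma b)\le\frac1\sigma\Big(\frac{fg}{1-\eta}+\frac{\eta f^2}{(1-\eta)^2}\Big).
$$

By the Cauchy–Schwarz inequality,
$$
fg\le\tfrac14(q+u+2\tau p)^2\le\tfrac12(1+2\tau^2)\|E\|_F^2,\qquad f^2\le(1+2\tau^2)\|E\|_F^2.
$$
Thus
$$
|y^*Ex-s\zeta|\le\frac{1+\eta}{(1-\eta)^2}\cdot\frac{1+2\tau^2}{2\sigma}\|E\|_F^2.
$$
The first factor is at most $1+4\eta$ for $\eta\le1/8$, and the second equals $\rho/(2\theta)$. ∎

*Proof of Lemma V.1.* Write $\Gamma=\{z_0+tw:t\in[-1,1]\}$ with $w\ne0$, and let $P=z_0I-A$. The variables are $\bar D\in\mathcal H$ and Hermitian matrices $X,Y,Z,S$. With $U=PX+wY$, we minimize
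$$
c=\operatorname{Tr}\big(P^*PX+(wP^*+\bar wP)Y+|w|^2Z+S\big)
$$
subject to
$$
\operatorname{Tr}X=1,\quad-X\preceq Y\preceq X,\quad
\begin{pmatrix}X&Y\\Y&Z\end{pmatrix}\succeq0,\quad
\begin{pmatrix}S&\bar D-U\\(\bar D-U)^*&I-X\end{pmatrix}\succeq0.
$$
The last constraint is adapted from [9]. The decomposition of $(X,Y)$ below is of the type used in Rantzer's proof of the Kalman–Yakubovich–Popov lemma [20].

*Deterministic attacks are feasible.* Suppose $D\in\mathcal H$ and $(A+D)v=(z_0+tw)v$, with $|v|=1$ and $|t|\le1$. Take
$$
\bar D=D,\quad X=vv^*,\quad Y=tX,\quad Z=t^2X,\quad S=D(I-X)D^*.
$$
Then $U=DX$, all constraints hold, and $c=|Dv|^2+\operatorname{Tr}S=\|D\|_F^2$. Hence any feasible point within $\delta$ of the optimum satisfies (b).

*Feasible points give randomized attacks.* Since $-X\preceq Y\preceq X$, we have $Y=X^{1/2}TX^{1/2}$ for a Hermitian contraction $T$ on the range of $X$. Diagonalizing $T$ gives probabilities $p_k$, unit vectors $v_k$ and numbers $t_k\in[-1,1]$ such that
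$$
X=\sum_kp_kv_kv_k^*,\qquad Y=\sum_kp_kt_kv_kv_k^*,\qquad Z\succeq YX^+Y=\sum_kp_kt_k^2v_kv_k^*.
$$
By the Schur complement criterion, there is a matrix $F$ with $\bar D-U=F(I-X)$ and $S\succeq F(I-X)F^*$. Define
$$
D_k=(P+t_kwI)v_kv_k^*+F(I-v_kv_k^*).
$$
Then $(A+D_k)v_k=(z_0+t_kw)v_k$ and $\sum_kp_kD_k=\bar D$. Moreover,
$$
\sum_kp_k\|D_k\|_F^2=\sum_kp_k|(P+t_kwI)v_k|^2+\operatorname{Tr}\big(F(I-X)F^*\big)\le c.
$$
Thus every feasible point satisfies (a).

*Complexity.* Remove the entries of $\bar D$ that are fixed at zero, and represent Hermitian matrices by real symmetric ones. Choose each remaining entry of $\bar D$ to be the midpoint of $[\underline\Delta_{ij},\overline\Delta_{ij}]\cap[-1,1]$, and take
$$
X=I/n,\quad Y=0,\quad Z=I,\quad S=(1+2\|\bar D-U\|_F^2)I.
$$
Since $I-X\succeq I/2$, this rational point is strictly feasible. Let $c_0$ be its value, and add the constraint $c\le c_0+1$, which does not change the optimum.

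A positive definite rational matrix of polynomial length has a computable lower bound of polynomial length on its smallest eigenvalue. This gives an inner radius. For an outer radius, note that $\|X\|_2,\|Y\|_2\le1$. The bound on $c$ then bounds the traces of the positive semidefinite matrices $Z$ and $S$, and (a) gives $\|\bar D\|_F^2\le c_0+1$. Theorem II.2 now applies. ∎

*Proof of Lemma V.2.* Let $\mathcal Z$ be the set of roots of $\det(zI-A)$ and of those entries of $\operatorname{adj}(zI-A)$ that are not identically zero. It has at most $n^3$ elements. We claim that every regular fixed point with $\rho\le1$ satisfies
$$
d:=\operatorname{dist}(\lambda,\mathcal Z)\le4n^{3/2}s\sigma. \tag{8}
$$

Write $\lambda I-A=T+W$, where
$$
T=\lambda I-A-\Delta_*+\theta yx^*,\qquad W=\Delta_*-\theta yx^*.
$$
The singular values of $T$ are $\theta$ and the nonzero singular values of $\lambda I-A-\Delta_*$. Since $\sigma\ge\theta$, the smallest is $\theta$. Also,
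$$
\|W\|_F^2=\epsilon^2-2\theta\langle M,\Delta_*\rangle+\theta^2\le\theta^2-\epsilon^2.
$$
The smallest singular value of $\lambda I-A$ is therefore at least $\theta-\sqrt{\theta^2-\epsilon^2}\ge\epsilon^2/(2\theta)$. Hence $G=(\lambda I-A)^{-1}$ exists and $\|G\|_2\le2\theta/\epsilon^2$.

Assume $d>0$, since otherwise (8) is trivial. Each nonzero entry of the resolvent is a quotient of polynomials of degree at most $n$ with roots in $\mathcal Z$. Its logarithmic derivative at $\lambda$ has modulus at most $2n/d$. The derivative of the resolvent at $\lambda$ is $-G^2$, so
$$
\|G^2\|_F\le\frac{2n}d\|G\|_F\le\frac{4n^{3/2}\theta}{d\epsilon^2}.
$$
On the other hand, $x=G\Delta_*x$ and $y^*=y^*\Delta_*G$. Thus
$$
s=y^*\Delta_*G^2\Delta_*x\le\epsilon^2\|G^2\|_F\le4n^{3/2}\theta/d.
$$
Together with $\theta/s\le s\sigma$ from (4), this proves (8).

To build the list, consider every integer power of two $h\in[\eta\epsilon_0/4,\eta R/2]$. Approximate the points of $\mathcal Z$ to within $h$, and list all grid squares of side $h$ within distance $17n^{3/2}h/\eta$ of an approximation. There are $O(n^3\eta^{-2})$ squares for each point and each $h$, which gives the stated count and running time.

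Given a fixed point as in the statement, choose $h$ with $\eta s\sigma/4<h\le\eta s\sigma/2$. By (8), the square of side $h$ containing $\lambda$ is listed. Its diameter is $\sqrt2h\le\eta s\sigma$. ∎
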